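# Higher Order Variational Problems: A Direct Proof of the Bernis–Bettiol–Mariconda Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a $W^{N,m}$ local minimizer of a scalar variational problem of order $N$ with a Borel Lagrangian. The Lagrangian is either real valued, with a Lipschitz condition in $(t,x,\dots,x^{(N-2)})$, or extended valued, with lower semicontinuity, a condition on its domain and a bound on its proximal subgradients in those variables. In this setting Bernis, Bettiol and Mariconda obtained Weierstrass and Erdmann–Du Bois-Reymond type conditions with adjoint inclusions and, under a growth condition, the essential boundedness of the $N$-th derivative. Their proof rests on two nonsmooth maximum principles. We give one short argument for both cases, which uses no maximum principle and no truncation of the controls. One of the original hypotheses for the extended valued case is not needed.

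*Keywords:* Higher order problems, Du Bois-Reymond condition, regularity of minimizers, Ekeland's principle.

*Mathematics Subject Classification:* 49N60, 49K15.

## 1. Introduction

The subject of this note is the problem

$$
(\mathrm{CV})\quad\begin{cases}\text{Minimize }\displaystyle\int_a^b\Lambda\big(s,x(s),\dots,x^{(N)}(s)\big)\,ds+\Psi\big((x,\dots,x^{(N-1)})(a),(x,\dots,x^{(N-1)})(b)\big)\\ \text{over }x\in W^{N,m}([a,b],\mathbb R).\end{cases}
$$

Here $N\ge1$ is an integer and $1\le m<\infty$. The functions $\Lambda$ and $\Psi$ take values in $\mathbb R\cup\{+\infty\}$, and $\Lambda$ is Borel measurable on $[a,b]\times\mathbb R^{N+1}$.

Clarke and Vinter [9] began the study of conditions under which a minimizer has a bounded $N$-th derivative when $N\ge2$. Gavriel, Lopes and Vinter [11] combined their method with a change of the time variable. For $N=1$, Bettiol and Mariconda [2] used a change of time to derive a Weierstrass type inequality for discontinuous Lagrangians. Bernis, Bettiol and Mariconda [1] extended this inequality to every order, and deduced from it a Du Bois-Reymond condition and a regularity theorem.

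The proof in [1], the only one we know, treats the speed $u$ of the change of time as a control with values in $[1/j,j]$. It applies one of Clarke's maximum principles when $\Lambda$ is real valued and another when $\Lambda$ is extended valued. In each case a further compactness argument then lets $j\to\infty$.

We prove the same results directly, including both adjoint inclusions. The key observation is that, in either case, adding a suitable function $\theta(t,u)$ to the reparameterized Lagrangian gives a positive function $P$ with

$$P(t,z,u)\le(1+C|z-w|)\,P(t,w,u).$$

We can therefore replace the state $z$ by a free variable $w$, provided we *multiply* $P$ by a penalty $1+K|w-z|^2$. We apply Ekeland's principle in a metric that contains $\theta$, so $u$ needs no bounds. The positivity of $P$ forces the penalized integrands to converge in $L^1$, which supplies the compactness for a single passage to the limit. Finally, one differentiation replaces the controllability argument used in [1] for the abnormal case.

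The underlying techniques are classical. The change of time is that of [1, 11]. Deriving necessary conditions from needle variations of approximate minimizers goes back to Ekeland [10], and our endpoint penalty is a standard one (see, e.g., [4]). Decoupling the state is an idea of Clarke [7]; for nonconvex Euler–Lagrange inclusions by such methods, with additive penalties, see Ioffe and Rockafellar [12] and Vinter and Zheng [13]. Lipschitz bounds proportional to the Lagrangian appear as hypotheses in [6] and [3, §2.2]. What we add is the reduction of both cases to the inequality above, together with the penalty and the metric adapted to it.

**Notation.** We fix a $W^{N,m}$ local minimizer $x_*$ of (CV), whose cost is understood to be finite. We write $z=(z_0,\dots,z_{N-1})$ for the first $N$ arguments of $\Lambda$, and set

$$z_*(t):=\big(t,x_*(t),\dots,x_*^{(N-2)}(t)\big),\qquad y:=x_*^{(N-1)},\qquad v:=x_*^{(N)},$$

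$$f(t,z):=\big(1,z_2,\dots,z_{N-1},y(t)\big),\qquad \ell(t,z,u):=u\,\Lambda\big(z,y(t),v(t)/u\big)\quad(u>0).$$

For $N=1$ this means $z_*(t)=t$ and $f=1$. In all cases $\dot z_*=f(t,z_*)$. The matrix $A:=\nabla_zf$ is constant. It vanishes for $N\le2$, and otherwise $A^Tp=(0,0,p_1,\dots,p_{N-2})$. We put $\ell_*(t):=\ell(t,z_*(t),1)$ and $J_*:=\int_a^b\ell_*\,dt$.

The proximal, limiting and Clarke subdifferentials are denoted by $\partial^P$, $\partial^L$ and $\partial^C$. For locally Lipschitz functions, $\partial^C=\operatorname{co}\partial^L$. A sequence of functions is *dominated* if all its terms are bounded in norm by one integrable function.

## 2. Hypotheses

We assume one of the following two hypotheses from [1].

**Hypothesis $(\mathrm S_{x_*})$.** $\Lambda$ is real valued. There are $\varepsilon>0$ and a Lebesgue–Borel measurable $k:[a,b]\times\,]0,\infty[\,\to\mathbb R_+$ with $k(\cdot,1)\in L^1$ such that, for a.e. $t$ and all $\sigma>0$, the function $\Lambda(\cdot,y(t),\sigma v(t))$ is $k(t,\sigma)$-Lipschitz on $\{z:|z-z_*(t)|\le\varepsilon,\ a\le z_0\le b\}$.

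**Hypothesis $(\mathrm S^\infty_{x_*})$.** There are $\varepsilon,c,\lambda>0$ and $d\in L^1([a,b],\mathbb R_+)$ such that, for a.e. $t$:

(i) $(z,\xi)\mapsto\Lambda(z,y(t),\xi)$ is lower semicontinuous;

(ii) $\Lambda(z_*(t),y(t),\sigma v(t))$ is finite for some $\sigma\in\,]0,1[$ and for some $\sigma>1$;

(iii) if $|z-z_*(t)|\le\varepsilon$, $a<z_0<b$, $\xi\in\mathbb R$ and $\zeta\in\partial_z^P\Lambda(z,y(t),\xi)$, then
$$|\zeta|\le c\big(|f(t,z)|+\Lambda(z,y(t),\xi)+\lambda|\xi|\big)+d(t).$$

**Remark 2.1.** In [1], $(\mathrm S^\infty_{x_*})$ has a fourth item, which requires an integrable local Lipschitz constant in $z$, uniform for $\xi$ near $v(t)$ in the effective domain. We do not assume it.

The growth condition is used only for regularity. Let $L(t,\xi,r):=\Lambda(z_*(t),y(t),r\xi)$. When $L(t,\xi,1)$ is finite, $\partial_rL(t,\xi,1)$ is the set of $Q\in\mathbb R$ such that $L(t,\xi,r)\ge L(t,\xi,1)+Q(r-1)$ for all $r>0$. Otherwise it is empty.

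**The growth assumption $(\mathrm G_{x_*})$.** For each $M>0$ there is $R>0$ such that, for a.e. $t$,
$$|\xi|\ge R,\quad Q\in\partial_rL(t,\xi,1)\quad\Longrightarrow\quad|L(t,\xi,1)-Q|\ge M .$$

## 3. Main results

### 3.1. Necessary conditions

The following statement contains Theorems 3.1 and 3.2 of [1].

**Theorem 3.1.** *Assume $(\mathrm S_{x_*})$ or $(\mathrm S^\infty_{x_*})$. Then at least one of the following holds.*

(i) *$N\ge2$ and $x_*$ is a polynomial of degree at most $N-1$.*

(ii) *There is $p\in W^{1,1}([a,b],\mathbb R^N)$ such that, with*
$$q:=p\cdot\dot z_*=p_0+p_1\dot x_*+\dots+p_{N-1}x_*^{(N-1)},$$
*we have, for a.e. $t$,*
$$\ell(t,z_*(t),u)-\ell_*(t)\ge(u-1)\,q(t)\qquad\text{for all }u>0. \tag{W}$$
*Under $(\mathrm S_{x_*})$ the arc $p$ satisfies*
$$\dot p(t)+A^Tp(t)\in\partial^C_z\Lambda\big(z_*(t),y(t),v(t)\big)\quad\text{a.e.}, \tag{1}$$
*and under $(\mathrm S^\infty_{x_*})$ it satisfies*
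$$\dot p(t)+A^Tp(t)\in\operatorname{co}\big\{\omega:(\omega,q(t))\in\partial^L_{(z,u)}\ell(t,z_*(t),1)\big\}\quad\text{a.e.} \tag{2}$$

In fact (ii) always holds; see Remark 4.4. Taking $u=1/r$ in (W) and multiplying by $r$ gives the Erdmann–Du Bois-Reymond condition [1, Corollary 3.4].

**Corollary 3.2.** *In case* (ii) *of Theorem 3.1, $\ell_*(t)-q(t)\in\partial_rL(t,v(t),1)$ for a.e. $t$.*

### 3.2. Regularity results

The next two statements are Theorem 3.6 and Proposition 3.8 of [1].

**Theorem 3.3.** *Assume $(\mathrm G_{x_*})$, and either $(\mathrm S_{x_*})$ or $(\mathrm S^\infty_{x_*})$. Then $x_*^{(N)}\in L^\infty([a,b],\mathbb R)$.*

**Proposition 3.4.** *Let $\Lambda$ be real valued and convex in its last variable. Suppose that $(\mathrm S_{x_*})$ holds with $\sigma$ restricted to $[1-\sigma_*,1+\sigma_*]$, for some $\sigma_*\in\,]0,1[$. Then the conclusion of Theorem 3.1 holds, with* (1)*. If $(\mathrm G_{x_*})$ also holds, then $x_*^{(N)}$ is essentially bounded.*

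## 4. Proof of Theorem 3.1

Besides basic real and functional analysis, we use four textbook facts.

**(T1)** *Ekeland's principle* [10]. Let $\Phi:X\to[0,\infty]$ be lower semicontinuous on a complete metric space $(X,\mathbf d)$, and let $\Phi(\alpha_*)=\epsilon^2$ with $\epsilon>0$. Then there is $\bar\alpha$ with $\Phi(\bar\alpha)\le\epsilon^2$ and $\mathbf d(\bar\alpha,\alpha_*)\le\epsilon$ that minimizes $\Phi+\epsilon\,\mathbf d(\cdot,\bar\alpha)$.

**(T2)** *Measurable selection* [5, Theorems III.22 and III.23]. A Lebesgue–Borel measurable subset of $[a,b]\times\mathbb R^k$ has a Lebesgue measurable projection $S$ on $[a,b]$, and it contains the graph of a measurable function defined on $S$.

In the next two facts, $G$ is a lower semicontinuous function from an open convex subset of $\mathbb R^k$ to $\mathbb R\cup\{+\infty\}$.

**(T3)** [8, Ch. 1, Theorems 3.1 and 7.3]. Each $x\in\operatorname{dom}G$ is a limit of points $x_i$ with $\partial^PG(x_i)\ne\emptyset$ and $G(x_i)\to G(x)$. If all proximal subgradients of $G$ have norm at most $c$, then $G$ is $c$-Lipschitz or identically $+\infty$.

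**(T4)** Let $x_n\to x$, $G(x_n)\to G(x)<\infty$ and $0\le\epsilon_n\to0$. Suppose that $\psi_n$ is $C^1$ and that $G-\psi_n+\epsilon_n|\cdot-x_n|$ has a local minimum at $x_n$. Then every cluster point of $\nabla\psi_n(x_n)$ lies in $\partial^LG(x)$. Indeed, the sum rule [8, Ch. 1, Proposition 10.1] places $\nabla\psi_n(x_n)$ within $\epsilon_n$ of $\partial^LG(x_n)$, and $\partial^LG$ is closed under such limits.

From now on $t$ ranges over a subset of $]a,b[$ of full measure on which the hypothesis holds and $v(t)$ and $\ell_*(t)$ are finite.

### 4.1. A positive auxiliary Lagrangian

We may assume $\varepsilon\le1$. Consider the open box
$$D(t):=\big\{z:\ a<z_0<b,\ \max_i|z_i-z_{*,i}(t)|<\varepsilon/\sqrt N\big\}.$$

**Lemma 4.1.** *There are $C>0$ and Lebesgue–Borel measurable functions $\theta(t,u)\in\mathbb R$ and $P(t,z,u)\in\,]0,\infty]$, defined for $z\in\mathbb R^N$ and $u>0$, such that:*

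(a) *$P=\ell+\theta$ when $z\in D(t)$;*

(b) *$P(t,z,u)\le(1+C|z-w|)P(t,w,u)$ for all $z,w\in\mathbb R^N$;*

(c) *$\theta(\cdot,1)\in L^1$ and $\theta(t,u)\ge u+u^{-1}+|v(t)|^mu^{1-m}$;*

(d) *under $(\mathrm S^\infty_{x_*})$, $\theta(t,\cdot)$ is smooth and $P(t,\cdot,\cdot)$ is lower semicontinuous.*

**Proof.** We first find $\theta_0(t,u)\ge0$ such that
$$0<(\ell+\theta_0)(t,z,u)\le e^{c|z-w|}\,(\ell+\theta_0)(t,w,u)\qquad\text{for }z,w\in D(t). \tag{3}$$

Under $(\mathrm S_{x_*})$, take $\theta_0:=1+|\ell(t,z_*(t),u)|+2uk(t,1/u)$. On $D(t)$ the function $\ell+\theta_0$ exceeds its Lipschitz constant $uk(t,1/u)$, so (3) holds with $c=1$.

Under $(\mathrm S^\infty_{x_*})$, let $M$ bound $|f(t,z)|$ for all $t$ and all $z\in D(t)$. Fix $t$ and $\xi$, and define on $D(t)$
$$G(z):=\Lambda(z,y(t),\xi)+M+\lambda|\xi|+d(t)/c+1 .$$
By (iii), $|\zeta|\le c(G(z)-1)$ for $\zeta\in\partial^PG(z)$. Hence $G\ge1$ wherever $\partial^PG\neq\emptyset$, and so everywhere by (T3). If $\zeta\in\partial^P(\log G)(z)$, the inequality $s-1\ge\log s$ gives $G(z)\zeta\in\partial^PG(z)$, so $|\zeta|\le c$. By (T3), $\log G$ is $c$-Lipschitz or identically $+\infty$. Taking $\xi=v(t)/u$ and multiplying $G$ by $u$, we obtain (3) with $\theta_0:=u(M+1+d(t)/c)+\lambda|v(t)|$.

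In both cases set $\theta:=\theta_0+u+u^{-1}+|v(t)|^mu^{1-m}$. Then (c) holds, and (3) remains true with $\theta$ in place of $\theta_0$. Let $\pi_t$ be the projection onto the closure of $D(t)$, and define
$$P(t,z,u):=\lim_{r\uparrow1}\,(\ell+\theta)\big(t,(1-r)z_*(t)+r\pi_tz,u\big).$$
By (3), the logarithms converge uniformly, and the set where they are infinite does not depend on $r$. Thus positivity, measurability and lower semicontinuity pass to the limit, and (a) holds. Since $|\pi_tz-\pi_tw|\le\min\{2,|z-w|\}$, we get (b) with $C=ce^{2c}$. □

### 4.2. Changes of time

For a positive $u\in L^1$, let $z^u$ solve the linear system
$$\dot z=u\,f(t,z),\qquad z(a)=z_*(a).$$
Then $z^1=z_*$. By Gronwall's lemma, $u\mapsto z^u$ is Lipschitz from bounded subsets of $L^1$ into $C([a,b],\mathbb R^N)$. The minimality of $x_*$ enters only through the next lemma.

**Lemma 4.2.** *Let $u_n>0$ be measurable, with $u_n\to1$ a.e., $\theta(\cdot,u_n)$ dominated and $z^{u_n}(b)=z_*(b)$. Then, for large $n$,*
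$$\int_a^b\big[P(t,z^{u_n},u_n)-\theta(t,u_n)\big]dt\ge J_* .$$

**Proof.** By (c), $u_n\to1$ in $L^1$, so $z^{u_n}\to z_*$ uniformly. The first component $\phi_n$ of $z^{u_n}$ is an absolutely continuous bijection of $[a,b]$ with derivative $u_n>0$, so its inverse is absolutely continuous. For large $n$ we have $z^{u_n}(t)\in D(t)$ on $]a,b[$, and the integrand equals $\ell(t,z^{u_n},u_n)$.

Define $x_n$ by $x_n^{(N-1)}=y\circ\phi_n^{-1}$ and $x_n^{(i)}(a)=x_*^{(i)}(a)$ for $i\le N-2$. The chain rule and uniqueness for the linear system give
$$z^{u_n}=\big(\phi_n,x_n\circ\phi_n,\dots,x_n^{(N-2)}\circ\phi_n\big),\qquad x_n^{(N)}\circ\phi_n=v/u_n\ \text{ a.e.}$$
Hence $x_n$ and $x_*$ have the same endpoint data up to order $N-1$. The substitution $s=\phi_n(t)$ turns our integral into $\int_a^b\Lambda(s,x_n,\dots,x_n^{(N)})\,ds$.

It remains to check that $x_n\to x_*$ in $W^{N,m}$, that is, $x_n^{(N)}\to v$ in $L^m$. For continuous $h$, property (c) and dominated convergence give
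$$\|x_n^{(N)}-h\|_{L^m}^m=\int_a^b|v/u_n-h\circ\phi_n|^m\,u_n\,dt\longrightarrow\|v-h\|_{L^m}^m .$$
So $\limsup\|x_n^{(N)}-v\|_{L^m}\le2\|v-h\|_{L^m}$, which can be made arbitrarily small. □

### 4.3. Application of Ekeland's principle

Let $\kappa=1$ when working under $(\mathrm S_{x_*})$, and $\kappa=0$ when working under $(\mathrm S^\infty_{x_*})$. On $\mathbb R^N\times\,]0,\infty[$ consider the metric
$$\rho_t\big((w,u),(w',u')\big):=|w-w'|+|u-u'|+|\theta(t,u)-\theta(t,u')|+\kappa\,\mathbf 1_{u\ne u'}.$$
This metric is complete and makes $P(t,\cdot,\cdot)$ lower semicontinuous. For $\kappa=1$, use (b) and the fact that $u$ is eventually constant along a Cauchy sequence. For $\kappa=0$, use (d) and $\theta\ge1/u$.

Let $\alpha_*:=(z_*,1)$ and $\mathbf d(\alpha,\alpha'):=\int_a^b\rho_t(\alpha(t),\alpha'(t))\,dt$. Let $X$ be the set of measurable pairs $\alpha=(w,u)$, modulo null sets, with $u>0$ and $\mathbf d(\alpha,\alpha_*)<\infty$. As in $L^1$, a sequence with summable successive distances converges both a.e. and in $X$. Thus $X$ is complete. Define on $X$

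$$J_n(w,u):=\int_a^b\Big[\big(1+8^n|w-z^u|^2\big)P(t,w,u)-\theta(t,u)\Big]dt,$$

$$V_n(w,u):=\Big(\big(J_n(w,u)-J_*+4^{-n}\big)^+,\ z^u(b)-z_*(b)\Big).$$

The Euclidean norm $|V_n|$ is lower semicontinuous by Fatou's lemma, and $|V_n(\alpha_*)|=4^{-n}$. By (T1) there is $\alpha_n=(w_n,u_n)$ such that
$$J_n(\alpha_n)\le J_*,\qquad\mathbf d(\alpha_n,\alpha_*)\le2^{-n},\qquad\alpha_n\text{ minimizes }|V_n|+2^{-n}\mathbf d(\cdot,\alpha_n). \tag{4}$$
Write
$$z_n:=z^{u_n},\qquad\mu_n:=1+8^n|w_n-z_n|^2,\qquad P_n:=P(\cdot,\alpha_n),\qquad P_*:=P(\cdot,\alpha_*).$$

*Convergence.* By (4), $\sum_n\rho_t(\alpha_n(t),\alpha_*(t))$ is integrable. Hence $\rho_t(\alpha_n(t),\alpha_*(t))\to0$ a.e., the sequences $u_n$ and $\theta(\cdot,u_n)$ are dominated, and $z_n\to z_*$ uniformly. Moreover,
$$\mu_nP_n\ge P_n>0,\qquad\liminf_n P_n\ge P_*\ \text{ a.e.},\qquad\int_a^b\mu_nP_n\,dt\le\int_a^bP_*\,dt+2^{-n}.$$
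The first two relations give $(P_*-\mu_nP_n)^+\to0$ in $L^1$, by dominated convergence. The third then gives $\mu_nP_n\to P_*$ in $L^1$. Pass to a subsequence, keeping the original indices, along which this convergence is dominated and holds a.e. Since $0<P_*<\infty$, we obtain
$$\mu_nP_n\text{ is dominated},\qquad P_n\to P_*\ \text{ and }\ \mu_n\to1\ \text{ a.e.} \tag{5}$$

*Multipliers.* We claim that $V_n(\alpha_n)\ne0$ for large $n$. From (b) and $Cr\le8^nr^2+C^28^{-n}$ we get $P(t,z_n,u_n)\le(\mu_n+C^28^{-n})P_n$. So if $V_n(\alpha_n)=0$, then $z_n(b)=z_*(b)$ and
$$\int_a^b\big[P(t,z_n,u_n)-\theta(t,u_n)\big]dt\le J_n(\alpha_n)+O(8^{-n})\le J_*-4^{-n}+O(8^{-n}).$$
By Lemma 4.2 this cannot happen for infinitely many $n$, which proves the claim.

For large $n$, set $(\eta_n,\nu_n):=V_n(\alpha_n)/|V_n(\alpha_n)|\in\mathbb R_+\times\mathbb R^N$ and
$$\omega_n:=2\cdot8^nP_n\,(z_n-w_n).$$
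This function is integrable, since $|\omega_n|\le8^{n/2}\mu_nP_n$. Define $p_n$, $q_n$ and $g_n$ by
$$\dot p_n+u_nA^Tp_n=\eta_n\omega_n,\qquad p_n(b)=-\nu_n,\qquad q_n:=p_n\cdot f(t,z_n), \tag{6}$$
$$g_n(t,w,u):=\big(1+8^n|w-z_n(t)|^2\big)P(t,w,u)-\theta(t,u).$$

**Lemma 4.3.** *For a.e. $t$ and every $(w,u)$ with $P(t,w,u)<\infty$,*
$$\eta_n\big[g_n(t,w,u)-g_n(t,\alpha_n(t))\big]-(u-u_n(t))\,q_n(t)+2^{-n}\rho_t\big((w,u),\alpha_n(t)\big)\ge0. \tag{7}$$

**Proof.** Fix $n$ and suppose the contrary. By (T2), some measurable $\alpha'=(w',u')$ with $P(t,\alpha')<\infty$ violates (7) on a set $S$ of positive measure. Shrinking $S$, we may assume that the left side of (7) is at most a constant $-\gamma<0$ on $S$. We may also assume that $w'$, $P(t,\alpha')$, $\rho_t(\alpha',\alpha_n)$ and $g_n(t,\alpha')-g_n(t,\alpha_n)$ are bounded on $S$.

Take $T\subset S$ of small measure $\tau>0$. Let $\alpha=(w,u)\in X$ equal $\alpha'$ on $T$ and $\alpha_n$ elsewhere. Then $\Delta:=z^u-z_n$ is uniformly $O(\tau)$. Expanding the square in $J_n(\alpha)$ gives
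$$J_n(\alpha)-J_n(\alpha_n)=\int_T\big[g_n(t,\alpha')-g_n(t,\alpha_n)\big]dt+\int_a^b\omega_n\cdot\Delta\,dt+o(\tau)=O(\tau).$$
Since $\dot\Delta=u_nA\Delta+(u-u_n)f(t,z^u)$, integrating the derivative of $p_n\cdot\Delta$ gives
$$-\nu_n\cdot\Delta(b)=\eta_n\int_a^b\omega_n\cdot\Delta\,dt+\int_T(u'-u_n)\,q_n\,dt+O(\tau^2).$$
The function $(s,x)\mapsto|(s^+,x)|$ is differentiable wherever it is positive. Hence
$$\begin{aligned}|V_n(\alpha)|-|V_n(\alpha_n)|&=\eta_n\big[J_n(\alpha)-J_n(\alpha_n)\big]+\nu_n\cdot\Delta(b)+o(\tau)\\&=\int_T\Big(\eta_n\big[g_n(t,\alpha')-g_n(t,\alpha_n)\big]-(u'-u_n)q_n\Big)dt+o(\tau)\\&\le-2^{-n}\mathbf d(\alpha,\alpha_n)-\gamma\tau+o(\tau).\end{aligned}$$
For small $\tau$ this contradicts (4). □

### 4.4. Compactness argument

In (7) take $(w,u)=(w_n(t)+h,u_n(t))$, and use $P(t,w_n+h,u_n)\le(1+C|h|)P_n$. This gives
$$\eta_n\,\omega_n\cdot h\le\big(C\eta_n\mu_nP_n+2^{-n}\big)|h|+O(|h|^2)\qquad(h\to0),$$
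and therefore
$$\eta_n|\omega_n|\le C\eta_n\mu_nP_n+2^{-n}\quad\text{a.e.} \tag{8}$$
By (5), (6), (8) and Gronwall's lemma, the $p_n$ are uniformly bounded and the $\dot p_n$ are dominated. The theorems of Ascoli and Dunford–Pettis give a subsequence, a number $\eta\ge0$ and an arc $p\in W^{1,1}$ such that
$$\eta_n\to\eta,\qquad p_n\to p\text{ uniformly},\qquad\eta_n\omega_n\rightharpoonup\dot p+A^Tp\text{ in }L^1,\qquad\eta^2+|p(b)|^2=1 .$$
In particular, $q_n\to q:=p\cdot\dot z_*$.

Now take $w=z_n(t)$ in (7) and let $n\to\infty$, using (5) and (b). For a.e. $t$ we obtain
$$\eta\big[\ell(t,z_*(t),u)-\ell_*(t)\big]\ge(u-1)\,q(t)\qquad\text{whenever }\ell(t,z_*(t),u)<\infty. \tag{9}$$

**The case $\eta=0$.** Inequality (9) applies to some $u<1$ and to some $u>1$, so $q\equiv0$. Also $p(b)\ne0$, and $\dot p=-A^Tp$ by (8). We must have $N\ge2$, since $q=p$ when $N=1$. As $\ddot z_*=A\dot z_*+(0,\dots,0,v)$, we find
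$$0=\dot q=p_{N-1}\,v\quad\text{a.e.}$$
The equations $\dot p_1=0$ and $\dot p_i=-p_{i-1}$ for $i\ge2$ show that $p_{N-1}$ is a polynomial. If it were zero, they would give $p_1=\dots=p_{N-1}=0$, and then $p_0=q=0$, a contradiction. So $p_{N-1}$ has finitely many zeros, $v=0$ a.e., and (i) holds.

**The case $\eta>0$.** We show that (ii) holds for the arc $p/\eta$. Condition (W) follows from (9).

By (5) and (8), the sequence $\omega_n(t)$ is bounded for a.e. $t$. Its set $\Omega(t)$ of cluster points is therefore compact, and $\operatorname{dist}(\omega_n(t),\Omega(t))\to0$. By Mazur's lemma, suitable convex combinations of the tails of $(\omega_n)$ converge a.e. to the weak limit. Hence
$$\big(\dot p(t)+A^Tp(t)\big)/\eta\in\operatorname{co}\Omega(t)\quad\text{a.e.} \tag{10}$$

It remains to locate $\Omega(t)$. Fix $t$ outside the exceptional null sets, and put
$$\psi_n(w,u):=\frac{g_n(t,\alpha_n)+\theta(t,u)+(u-u_n)\,q_n/\eta_n}{1+8^n|w-z_n|^2}-\theta(t,u).$$
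Divide (7) by $\eta_n(1+8^n|w-z_n|^2)$, which is at least $\eta_n$. For large $n$ and $w\in D(t)$ we get
$$\ell(t,w,u)-\psi_n(w,u)+2^{-n}\eta_n^{-1}\rho_t\big((w,u),\alpha_n\big)\ge0,\qquad\text{with equality at }\alpha_n .$$
The numerator in $\psi_n$ equals $\mu_nP_n$ at $\alpha_n$, so $\nabla_w\psi_n(\alpha_n)=\omega_n/\mu_n$. By (5), $\mu_n\to1$ and $\ell(t,\alpha_n)\to\ell_*(t)$.

Under $(\mathrm S_{x_*})$ we have $\kappa=1$, so $u_n(t)=1$ for large $n$. Applying (T4) in the variable $w$, with $u=1$, gives $\Omega(t)\subset\partial_z^L\Lambda(z_*(t),y(t),v(t))$. Together with (10), this proves (1).

Under $(\mathrm S^\infty_{x_*})$ we have $\kappa=0$, and $\theta(t,\cdot)$ is smooth. Near $\alpha_*(t)$ the metric $\rho_t$ is thus bounded by a multiple of the Euclidean distance, and
$$\partial_u\psi_n(\alpha_n)=\frac{q_n/\eta_n+(1-\mu_n)\,\partial_u\theta(t,u_n)}{\mu_n}\longrightarrow\frac{q(t)}\eta .$$
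Applying (T4) in $(w,u)$ gives $(\omega,q(t)/\eta)\in\partial^L_{(z,u)}\ell(t,z_*(t),1)$ for every $\omega\in\Omega(t)$. Together with (10), this proves (2) and completes the proof of Theorem 3.1. □

**Remark 4.4.** Conclusion (ii) also holds in case (i). If $v=0$, then $f$ does not depend on $t$. The single condition $z_0^u(b)=b$ then gives $z^u=z_*\circ z^u_0$, and hence $z^u(b)=z_*(b)$. We may therefore run the proof with $(z_0^u(b)-b,0,\dots,0)$ in place of $z^u(b)-z_*(b)$ in $V_n$. This yields $p(b)=(q(b),0,\dots,0)$, which excludes $\eta=0$.

## 5. Proofs of Theorem 3.3 and Proposition 3.4

**Proof of Theorem 3.3.** We argue as in [1]. In case (i) of Theorem 3.1 we have $v=0$. In case (ii), Corollary 3.2 shows that, for a.e. $t$, the number $Q:=\ell_*(t)-q(t)$ belongs to $\partial_rL(t,v(t),1)$. It satisfies $|L(t,v(t),1)-Q|\le\|q\|_\infty$. Applying $(\mathrm G_{x_*})$ with $M=\|q\|_\infty+1$ gives $|v|<R$ a.e. □

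**Proof of Proposition 3.4.** Set $\ell:=+\infty$ and $\theta_0:=0$ whenever $1/u\notin[1-\sigma_*,1+\sigma_*]$, and follow Section 4 with $\kappa=1$. Lemma 4.1 is unchanged. Lemma 4.2 remains true because $\ell$ has only increased. There are still values of $u$ on both sides of $1$ for which $\ell(t,z_*(t),u)$ is finite.

We thus obtain either (i), or (1) together with (W) for $u$ near $1$. In the latter case the convex function $u\mapsto u\Lambda(z_*(t),y(t),v(t)/u)-uq(t)$ has a local minimum at $u=1$. This minimum is global, so (W) holds for all $u>0$. The last assertion follows as in Theorem 3.3. □
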